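\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\p}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\RP}{\mathrm{RP}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A complexity gap for Wasserstein-robust Gaussian portfolios\\ with distortion riskmetrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With a concave distortion and a Gaussian benchmark, Wasserstein-robust portfolio selection is a single second-order cone program. We study the cost of giving up concavity, for centered Gaussian benchmarks, Euclidean transport and long-only linear constraints. Distortions are upper semicontinuous and of bounded variation, have a nonzero concave envelope, and satisfy an integrability condition. The exponent of a distortion is the infimum of $\gamma$ such that circuits of size $\tau^{-\gamma}$, up to polynomial factors, reach relative error $\tau$. For Wasserstein order two, under the nonuniform strong exponential time hypothesis, we prove that the set of exponents is exactly
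\[
\{0\}\cup[1/6,1/2]\cup\{\infty\}.
\]
First, we turn curvature of the worst-case value, as a function of the radius, into a lower bound. Second, we show that every nonconcave distortion has such curvature at every finite order $p>1$. Under the same hypothesis, only concave distortions therefore have exponent zero. Third, we construct irregular distortions that are easier to optimize than Value-at-Risk and attain the bound $1/6$.
\end{abstract}

\section{Introduction}

Many criteria used to compare losses are not convex. Examples are Value-at-Risk (VaR), Range Value-at-Risk (RVaR), the inter-quantile range (IQR), and the probability weightings of prospect theory. All of them are distortion riskmetrics $\rho_h$. An investor who uses such a criterion and distrusts a benchmark model $P_0$ faces the problem
\begin{equation}\label{eq:main}
\min_{\omega\in\W}\ \sup_{W_p(F_{\mathbf X},P_0)\le\epsilon}\rho_h(\omega^\top\mathbf X).
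\end{equation}

Liu, Wang and Wang \cite{LWW} solve the inner problem for general $h$, extending the formulas of \cite{LMWW}. For $p>1$, they show that the convexification method of \cite{PWW} is exact only under a flatness condition. With a Gaussian benchmark, that condition forces $h$ to be concave. Without it, and when the benchmark risk is nonnegative, they reduce the outer problem after regularization to a one-parameter family of second-order cone programs (SOCPs). Their results rule out one particular convex reformulation. They leave open whether another reformulation, or a bisection in the parameter, solves \eqref{eq:main} as cheaply as a convex program for some nonconcave $h$.

Known complexity results do not answer this question. Wasserstein chance constraints are NP-hard around empirical distributions \cite{XA}. Around a Gaussian, an individual constraint with risk level at most $1/2$ is convex if transport is measured in the Mahalanobis norm \cite{SJ}. In global optimization, one nonconvex direction causes NP-hardness for quadratic and multiplicative objectives \cite{PV,Mat}, and Chen and Xia \cite{CX} recently proved this for quadratics on the simplex. Vavasis \cite{Vav} approximates such quadratic programs to accuracy $\tau$ with $O(\tau^{-1/2})$ convex programs. These reductions use an exact formula for the objective. In \eqref{eq:main}, the objective is the value of an infinite-dimensional program built from an arbitrary function of bounded variation. We will see that its regularity affects the complexity.

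\begin{table}[ht]
\centering\small
\caption{Problem \eqref{eq:main} for centered Gaussian benchmarks and $p=2$. Here $Z$ is standard normal. The lower bounds assume the nonuniform strong exponential time hypothesis (SETH).}
\label{tab}
\begin{tabular}{llc}
\toprule
Admissible distortion & Reformulation in \cite{LWW} & Exponent (this paper)\\
\midrule
Concave & One SOCP & $0$\\
Nonconcave, $\rho_h(Z)\ge0$ & Family of SOCPs & All of $[1/6,1/2]$\\
\quad VaR, RVaR, IQR (Example \ref{ex:var}) & Family of SOCPs & $1/2$\\
$\rho_h(Z)<0$ & No SOCP given & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

Theorem \ref{thm:main}, summarized in Table \ref{tab}, gives the answer. It rests on three results. First, Theorem \ref{thm:lower} shows under SETH that one point where the worst-case value is curved and has a Taylor expansion with error of order $k$ forces exponent at least $1/2-1/k$. For VaR, RVaR and IQR, a grid search over the SOCPs of \cite{LWW} thus has the optimal exponent. Second, Theorem \ref{thm:reg} shows that for $p>1$ every nonconcave distortion has such a point, for each $k<\min\{p+1,3\}$. No smoothness of $h$ is needed. Third, for $p=2$ and each $k\ge3$, Theorem \ref{thm:example} constructs a distortion together with circuits of exponent $1/2-1/k$. The case $k=3$ shows that the general lower bound cannot be improved.

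Section \ref{sec:setup} fixes the model and Section \ref{sec:class} states the classification. Sections \ref{sec:lower} and \ref{sec:example} contain the lower bounds and the matching examples. All proofs are in the appendix.

\section{Preliminaries and problem setup}\label{sec:setup}

\subsection{Distortion riskmetrics and the worst-case value}

Fix $1<p<\infty$, with conjugate $p'$. Let $Z$ be standard normal with quantile function $Q$. Monotonicity is meant in the weak sense. For $h:[0,1]\to\R$ of bounded variation with $h(0)=0$, set
\[
\rho_h(X)=\int_0^\infty h(\p(X>x))\dd x+\int_{-\infty}^0\bigl[h(\p(X>x))-h(1)\bigr]\dd x .
\]
Let $\mathcal K$ be the cone of increasing functions in $L^p(0,1)$, regarded as random variables on $(0,1)$. If $h$ is absolutely continuous, then $\rho_h(q)=\int_0^1q\psi_h$ for $q\in\mathcal K$, where $\psi_h(u)=h'(1-u)$.

Write $h^*$ for the least concave majorant of $h$. We call $h$ \emph{admissible} if it is upper semicontinuous, $h^*\not\equiv0$, and $\rho_h$ and $\rho_{h^*}$ are finite on $L^p$. These are the assumptions of \cite[Theorem 1]{LWW}. They give $c_h:=\|\psi_{h^*}\|_{p'}\in(0,\infty)$. Define
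\[
S(\delta)=S_h(\delta)=\sup\{\rho_h(q):q\in\mathcal K,\ \|q-Q\|_p\le\delta\},\qquad\delta\ge0.
\]
The next lemma collects Propositions 1 and 5 and Theorems 1(i) and 3(i) of \cite{LWW}, together with facts from the proofs of its Theorem 3 and Proposition 7.

\begin{lemma}[\cite{LWW}]\label{lem:source}
For admissible $h$, the function $S$ is concave and continuous on $[0,\infty)$, and
\[
\rho_h(Z)+c_h\delta\le S(\delta)\le\rho_{h^*}(Z)+c_h\delta .
\]
If $h$ is not concave, the gap in the second inequality is positive for all $\delta>0$ and tends to zero as $\delta\to\infty$.
\end{lemma}

Hence every supergradient of $S$ is at least $c_h$, and $S$ is affine exactly when $h$ is concave.

\subsection{The portfolio problem and its exponent}

Let $P_0=N(0,\Sigma)$ with $\Sigma\succ0$, and measure transport in the Euclidean norm $\|\cdot\|$. By \cite[Section 6.1]{LWW}, the inner supremum in \eqref{eq:main} equals
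\[
V(\omega)=\Lambda(s_\omega,\epsilon\|\omega\|),\qquad
\Lambda(s,t)=sS(t/s),\qquad s_\omega=(\omega^\top\Sigma\omega)^{1/2}.
\]
If $S(0)=\rho_h(Z)\ge0$, every tangent $a+b\delta$ of $S$ has $a,b\ge0$. Then $\Lambda$ is increasing in both arguments.

Fix $p$ and $h$, and let $\Delta_d=\{\omega\in\R^d_+:\mathbf1^\top\omega=1\}$. An instance of $\RP(h)$ consists of rational $\Sigma\succ0$, $\epsilon>0$ and $B$, of total bit length $L$, such that $\W=\{\omega\in\Delta_d:B\omega=0\}$ is nonempty. Put $V^*=\min_\W V$. For $\tau\in\{1/2,1/4,\dots\}$, a portfolio $\omega\in\W$ is \emph{$\tau$-optimal} if $V(\omega)\le V^*+\tau|V^*|$. We write $\poly$ for a polynomial in $L+\log(1/\tau)$ that may depend on $p$ and $h$. The task is to output a $\tau$-optimal rational portfolio with $\poly$ bits.

An arbitrary $h$ need not be computable, so we measure cost by Boolean circuits, one for each pair $(L,\tau)$. The \emph{exponent} of $h$ is
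\[
\gamma_p(h)=\inf\{\gamma\ge0:\RP(h)\text{ has circuits of size }\tau^{-\gamma}\poly\},\qquad\inf\emptyset=\infty.
\]
By SETH we mean the following nonuniform form of the hypothesis of \cite{IP}: for no $c>0$ do circuits of size $2^{(1-c)n}(n+n')^{O(1)}$ decide satisfiability of CNF formulas with $n$ variables and $n'$ clauses. It implies $\mathrm{NP}\not\subseteq\mathrm{P/poly}$.

\section{Classification of distortions}\label{sec:class}

\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and let $h$ be admissible.
\begin{enumerate}[(i)]
\item Assume $\mathrm{NP}\not\subseteq\mathrm{P/poly}$. Then $\RP(h)$ has circuits of size $\poly$ if and only if $h$ is concave. Moreover, $\gamma_p(h)=\infty$ if and only if $\rho_h(Z)<0$.
\item Assume SETH. If $h$ is not concave and $\rho_h(Z)\ge0$, then
\[
\frac12-\frac1{\min\{p+1,3\}}\le\gamma_p(h)\le\frac12 .
\]
\item Assume SETH. As $h$ ranges over the distortions admissible for $p=2$, the exponent $\gamma_2(h)$ takes exactly the values in $\{0\}\cup[1/6,1/2]\cup\{\infty\}$.
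\end{enumerate}
\end{theorem}

The dependence on the sign of $\rho_h(Z)$ is the elementary part. The first proposition below combines the tangent representation in \cite[Proposition 7]{LWW} with the classical rate of polygonal approximation \cite{Rote}. The second is a copositivity argument in the spirit of \cite{MK}.

\begin{proposition}\label{prop:grid}
If $h$ is admissible and $\rho_h(Z)\ge0$, then $\RP(h)$ has circuits of size $\tau^{-1/2}\poly$. If $h$ is admissible and concave, it has circuits of size $\poly$.
\end{proposition}

\begin{proposition}\label{prop:negative}
Let $h$ be admissible with $\rho_h(Z)<0$. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no circuits of polynomial size find $\frac12$-optimal portfolios. This holds even if $\W=\Delta_d$ and $\Sigma$ has condition number at most $3$.
\end{proposition}

\begin{remark}
Theorem \ref{thm:main}(i) fails for $p=1$. Let $\psi_h$ take the values $1,0,2$ on the successive thirds of $(0,1)$. Then $h$ is not concave and $\rho_h(Z)>0$. H\"older's inequality and a shift of the top third give $S(\delta)=\rho_h(Z)+2\delta$, so one SOCP suffices.
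\end{remark}

\section{Lower bounds from curvature}\label{sec:lower}

For real $k>2$, call $\delta_0>0$ a \emph{curved point of order $k$} if some polynomial $\widetilde S$ satisfies
\[
\widetilde S''(\delta_0)<0\qquad\text{and}\qquad S(\delta)=\widetilde S(\delta)+O(|\delta-\delta_0|^k)\quad\text{as }\delta\to\delta_0 .
\]

\begin{theorem}\label{thm:lower}
Let $h$ be admissible with $\rho_h(Z)\ge0$, and suppose that $S_h$ has a curved point of order $k$.
\begin{enumerate}[(i)]
\item $\RP(h)$ has no circuits of size $\poly$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Under SETH, $\gamma_p(h)\ge1/2-1/k$. Both conclusions hold already for one-factor covariances $\Sigma=aa^\top+\tau^2I$.
\item If $\rho_h(Z)>0$, both conclusions also hold for $\W=\Delta_d$ with general covariances.
\item Unconditionally, for all large $n$ there is an instance with $O(n^2)$ assets in which a sublevel set of $V$ on $\W$ has at least $2^n$ connected components.
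\end{enumerate}
\end{theorem}

The proof places truth assignments along a level curve of $\Lambda$. It uses geometrically weighted digits, as in \cite{PV,Mat,CX}, and the local distributions of Sherali and Adams \cite{SA}. The exponent has a simple meaning. A polynomial follows the level curve to accuracy $\tau$ on a window of length $\tau^{1/k}$, and curvature separates points that are $\tau^{1/2}$ apart.

To apply Theorem \ref{thm:lower} to every distortion, we need more than Lemma \ref{lem:source}. A nonaffine concave function may have zero second derivative almost everywhere, and concavity gives no rate for the Taylor remainder. The next result excludes both difficulties.

\begin{theorem}\label{thm:reg}
Let $1<p<\infty$ and let $h$ be admissible and not concave. For every $2<k<\min\{p+1,3\}$, the function $S_h$ has a curved point of order $k$.
\end{theorem}

The reason is that the flat pieces of the worst-case quantile can only merge as the radius grows. A similar merging property is known for nearly-isotonic regression \cite{THT}. Here it bounds the Taylor remainder from one side, and averaging supplies the other side.

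\begin{example}[VaR, RVaR, and IQR]\label{ex:var}
Let $1/2<\alpha<\beta<1$. For the right quantile at level $\alpha$, \cite[Proposition 4]{LMWW} gives, with $z=Q(\alpha)$ and the normal density $\varphi$,
\[
S^{-1}(v)^p=\int_\alpha^1(v-Q(u))_+^p\dd u=(v-z)^{p+1}\int_0^1x^p\varphi\bigl(v-x(v-z)\bigr)\dd x,\qquad v>z.
\]
The left quantile has the same worst-case value at positive radii. This function $S$ is smooth, concave and not affine, so it has curved points of every order.

For the IQR between levels $1-\alpha$ and $\alpha$, replacing $q(u)$ by $(q(u)-q(1-u))/2$ shows that the worst-case value is $2S(2^{-1/p}\delta)$.

For RVaR, let $g$ be the probability density proportional to $(v-Q)_+^{p-1}\mathbf1_{(\alpha,1)}$. If $v$ is large, then $g\le1/(\beta-\alpha)$. At radius $\delta=S^{-1}(v)$, every feasible $q$ then satisfies
\[
q(\alpha+)\le\frac1{\beta-\alpha}\int_\alpha^\beta q\le\int_0^1qg\le\int_0^1Qg+\delta\|g\|_{p'}=v .
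\]
So worst-case RVaR equals $S$ at large radii. Under SETH, all three criteria have exponent $1/2$ for every $1<p<\infty$.
\end{example}

\begin{example}[Tversky--Kahneman weighting]\label{ex:tk}
The experiments in \cite{LWW} use $p=2$ and $h(t)=t^\theta/(t^\theta+(1-t)^\theta)^{1/\theta}$ with $\theta=0.7$. Since $h(t)+h(1-t)<1$ on $(0,1)$, we have $\rho_h(Z)<0$. Their portfolio experiment uses the reflection $1-h(1-t)$, which is not concave and has positive benchmark risk. Under SETH, the first distortion has exponent $\infty$, while the second has exponent in $[1/6,1/2]$.
\end{example}

\section{Distortions with a prescribed exponent}\label{sec:example}

In this section $p=2$. We first show that the worst-case value can be prescribed.

\begin{proposition}\label{prop:realize}
Let $S\in C^2[0,\infty)$. Suppose that $M(\delta)=-\delta^3S''(\delta)$ is increasing and that
\[
S(\delta)=\delta+\frac12-\frac1{4\delta}+o(1/\delta)\qquad\text{as }\delta\to\infty.
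\]
Then $S=S_h$ for an admissible, absolutely continuous distortion $h$.
\end{proposition}

\begin{theorem}\label{thm:example}
Let $p=2$. For every real $k\ge3$ there is an admissible, absolutely continuous, nonconcave $h$ with $\rho_h(Z)>0$ such that $S_h$ has a curved point of order $k$ and $\RP(h)$ has circuits of size $\tau^{-(1/2-1/k)}\poly$. Under SETH, $\gamma_2(h)=1/2-1/k$.
\end{theorem}

We add small random bumps to $S$ at every scale. The bumps break near-ties between radii, so that branch and bound keeps few intervals. Random tie-breaking goes back to the isolation lemma \cite{MVV}, exponentially distributed shifts appear in \cite{MPX}, and Kelner and Nikolova \cite{KN} use random perturbations for low-rank quasi-concave minimization. In Theorem \ref{thm:example} the instance is not perturbed: one fixed distortion works for all covariances and constraints.

\section{Concluding remarks}

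For Gaussian benchmarks and $p>1$, the flatness condition of \cite{LWW} is also the boundary of polynomial solvability, unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. Beyond that boundary and under SETH, searching their family of SOCPs has the best exponent for VaR, RVaR and IQR. For $p=2$, irregular distortions can lower the exponent to $1/6$ and no further.

When $\rho_h(Z)\ge0$, our hard instances have exponentially small tolerances and ill-conditioned covariances. Moderate accuracy remains cheap by Proposition \ref{prop:grid}. The lower bounds persist if nonzero means are allowed, whereas the upper bounds are proved for centered benchmarks. We have not determined the smallest positive exponent for $p\ne2$.

\appendix
\section{Proofs and auxiliary results}

The letters $c,C$ denote positive constants that may change between lines. We use that the ellipsoid method minimizes a nonnegative combination of maxima of Euclidean norms over a rational polytope, to accuracy $2^{-\poly}$, in time $\poly$ \cite{GLS}. On $\Delta_d$, both $s_\omega$ and $\epsilon\|\omega\|/s_\omega$ lie in $[2^{-\poly},2^{\poly}]$.

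\subsection{Proofs for Section \ref{sec:class}}

\begin{proof}[Proof of Proposition \ref{prop:grid}]
Since $S$ is concave and nonnegative, its right derivative on $[D,2D]$ lies in $[0,S(D)/D]$. Cut $[D,2D]$ into at most $2N$ pieces of length at most $D/N$, inside each of which this derivative varies by at most $S(D)/(ND)$. On each piece, the right tangent at the left endpoint exceeds $S$ by at most $S(D)/N^2$.

Do this for the $\poly$ relevant dyadic values of $D$. We get $N\poly$ tangents $a_j+b_j\delta$ with $a_j,b_j\ge0$ and
\[
V(\omega)\le\min_j\{a_js_\omega+b_j\epsilon\|\omega\|\}\le(1+N^{-2})V(\omega).
\]
Take $N=\lceil2\tau^{-1/2}\rceil$, store the coefficients to $\poly$ bits, solve each convex program, and return the best solution. If $h$ is concave, then $S$ is affine and $h(t)+h(1-t)\ge h(1)$. Hence $\rho_h(Z)\ge0$ and one tangent suffices.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:negative}]
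By Lemma \ref{lem:source}, $S$ has a unique zero $\delta_*>0$. Take a graph on $d$ vertices with adjacency matrix $A$ and independence number $\iota$, and let $1\le j\le d$. The Motzkin--Straus theorem \cite{MS} states that $\min_{\Delta_d}\omega^\top(I+A)\omega=1/\iota$. Thus, for $H=\mathbf1\mathbf1^\top-(j-\frac12)(I+A)$, the maximum of $\omega^\top H\omega$ on $\Delta_d$ is at least $1/(2d)$ if $\iota\ge j$, and is negative otherwise.

Set $\Sigma=I+H/(4d^2)$. Its eigenvalues lie in $[1/2,3/2]$. Choose a rational $\epsilon$ with $O(\log d)$ bits and $1<\epsilon^2/\delta_*^2<1+1/(8d^3)$. Then
\[
V(\omega)<0\iff\frac{\epsilon^2}{\delta_*^2}<1+\frac{\omega^\top H\omega}{4d^2\|\omega\|^2}.
\]
If $\iota\ge j$, then $V^*<0$, so every $\frac12$-optimal $\omega$ has $V(\omega)<0$ and $\omega^\top H\omega>0$. The sign of $\omega^\top H\omega$ therefore decides the NP-complete question whether $\iota\ge j$.
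\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Parts (i) and (ii) follow from Propositions \ref{prop:grid} and \ref{prop:negative} and Theorems \ref{thm:lower} and \ref{thm:reg}, on letting $k\uparrow\min\{p+1,3\}$. They show that no value outside the set in (iii) occurs. Concave distortions give $0$, Theorem \ref{thm:example} gives $[1/6,1/2)$, and Examples \ref{ex:var} and \ref{ex:tk} give $1/2$ and $\infty$.
\end{proof}

\subsection{Results and proofs for Section \ref{sec:lower}}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
\emph{Step 1: a strictly convex level curve.}
Let $\widetilde\Lambda(s,t)=s\widetilde S(t/s)$ and $A_0=\widetilde S(\delta_0)-\delta_0\widetilde S'(\delta_0)$. Concavity gives $A_0\ge S(0)$. Equality would make $S$ affine on $[0,\delta_0]$, so $A_0>0$. For an integer $m$, put
\[
t(x)=\bigl(x^2+(1-x)^2/m\bigr)^{1/2},\qquad s_0=t(\tfrac12)/\delta_0,\qquad v_0=s_0S(\delta_0).
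\]
We have $\partial_s\widetilde\Lambda(s_0,t(\frac12))=A_0$. Hence there is a smooth $\Psi$ near $\frac12$ with $\Psi(\frac12)=s_0$ and $\widetilde\Lambda(\Psi(x),t(x))=v_0$. Differentiating twice gives
\[
A_0\Psi''(\tfrac12)=-\frac{\widetilde S''(\delta_0)}{s_0}\left(\frac{S(\delta_0)t'(\frac12)}{A_0}\right)^2-\widetilde S'(\delta_0)t''(\tfrac12).
\]
As $m\to\infty$, the triple $(t,t',t'')(\frac12)$ tends to $(\frac12,1,0)$. Fix $m$ with $\Psi''(\frac12)>0$. Let $P$ be the Taylor polynomial of $\Psi$ at $\frac12$ of degree $K=\lceil k\rceil-1\ge2$.

\emph{Step 2: a polytope of digits.}
Fix an integer $l\ge1$, and put $N=2^l$ and $b=4N$. Constants may depend on $l$. Consider a CNF formula with $n'$ clauses and, after padding, $n=lg$ variables. Read an assignment as digits $D_1,\dots,D_g\in\{0,\dots,N-1\}$.

Define a polytope of nonnegative vectors $z$ as follows. For each nonempty $J\subseteq\{1,\dots,g\}$ with $|J|\le K$, the vector $z$ contains a probability distribution $\pi_J$ of $(D_i)_{i\in J}$. These distributions are consistent under taking marginals. For each clause, the probabilities of its literals sum to one plus a slack coordinate of $z$. There are $O(n^K+n')$ coordinates, and each satisfying assignment gives a point at which all $\pi_J$ are point masses.

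For a monomial of degree at most $K$ in the digits, let $\widetilde\E$ denote its expectation under any $\pi_J$ that covers its variables. Extend $\widetilde\E$ linearly. Put
\[
T=\sum_ib^{-i}D_i,\quad \bar T=\widetilde\E T\in[0,\tfrac14],\quad Y_i=D_i-\widetilde\E D_i,\quad \sigma_i^2=\widetilde\E Y_i^2,\quad \mathcal V=\sum_ib^{-2i}\sigma_i^2\le1 .
\]
Let $D'$ be an independent copy of $D$ under the relevant $\pi_J$. Integrality gives $|D_i-D_i'|\le(D_i-D_i')^2$, and therefore
\begin{equation}\label{eq:digit}
1-\max\pi_{\{i\}}\le2\sigma_i^2,\qquad \E|Y_i|\le2\sigma_i^2,\qquad|\widetilde\E Y_iY_{i'}|\le(N-1)\sigma_i^2 .
\end{equation}
Expand the powers of $T-\bar T=\sum_ib^{-i}Y_i$ and group the terms by their smallest index. For $2\le j\le K$, we get
\[
\widetilde\E(T-\bar T)^2\ge\Bigl(1-\frac{2(N-1)}{b-1}\Bigr)\mathcal V\ge\frac{\mathcal V}2,\qquad
|\widetilde\E(T-\bar T)^j|\le\sum_i2\sigma_i^2\,jb^{-i}(2Nb^{-i})^{j-1}\le C\mathcal V .
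\]
For small $w>0$, set $x=\frac12+w\bar T$ and $y=\widetilde\E P(\frac12+wT)$. Both are affine in $z$. Expanding $P$ around $x$ and using $P''(\frac12)>0$, we obtain
\begin{equation}\label{eq:jensen}
cw^2\mathcal V\le y-P(x)\le Cw^2\mathcal V .
\end{equation}

\emph{Step 3: the instance.}
Choose powers of two $w$ and $\tau$ with $w^{k-2}\asymp n^{-2}b^{-2g}$ and $\tau\asymp w^k$. Choose a rational $\theta>0$ such that $\theta\|z\|_1\le\tau$ on the polytope. Let $\W$ consist of the portfolios
\[
\omega=(x,\underbrace{u,\dots,u}_{m},\theta z),\qquad u=(1-x-\theta\|z\|_1)/m .
\]
For large $n$ we have $u>0$, so $\W$ is cut out of the simplex by affine equations. They can be made homogeneous using $\mathbf1^\top\omega=1$.

Choose a rational vector $a$ with $|a^\top\omega-y|\le\tau$ on $\W$. Set $\Sigma=aa^\top+\tau^2I$ and $\epsilon=1$. All data can be taken with $(n+n')^{O(1)}$ bits. The matrix $\Sigma$ depends only on $n$ and $n'$, so it can be stored in the circuit.

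On $\W$, we have $s_\omega=y+O(\tau)$ and $\|\omega\|=t(x)+O(\tau)$, and this pair is within $O(w)$ of $(s_0,t(\frac12))$. Hence $V(\omega)=\widetilde\Lambda(y,t(x))+O(w^k)$. Since $K+1\ge k$, we also have $\widetilde\Lambda(P(x),t(x))=v_0+O(w^k)$. Now $A_0>0$ and \eqref{eq:jensen} give
\begin{equation}\label{eq:gap}
cw^2\mathcal V-Cw^k\le V(\omega)-v_0\le Cw^2\mathcal V+Cw^k,\qquad\omega\in\W .
\end{equation}

\emph{Step 4: proof of (i).}
If the formula is satisfiable, some portfolio has $\mathcal V=0$. By \eqref{eq:gap}, every $2\tau$-optimal portfolio then has $\mathcal V\le Cw^{k-2}$, and so $\sigma_i^2\le Cn^{-2}$ for all $i$. Round each digit to its most likely value. By \eqref{eq:digit}, a literal that is false after rounding has probability at most $Cn^{-2}$. A clause has at most $2n$ distinct literals, and their probabilities sum to at least one. For large $n$, the rounded assignment thus satisfies the formula.

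Solving the instance and testing the rounded assignment therefore decides satisfiability. Since $\log(1/\tau)=O(n)$, circuits of size $\poly$ would give $\mathrm{NP}\subseteq\mathrm{P/poly}$. Moreover,
\[
\tau^{-\gamma}\le n^{O(1)}\,2^{\,n(1+2/l)\,2\gamma k/(k-2)} .
\]
If $\gamma<1/2-1/k$, then $2\gamma k/(k-2)<1$. For large $l$, circuits of size $\tau^{-\gamma}\poly$ would contradict SETH.

\emph{Proof of (ii).}
Replace $\W$ by $\Delta_d$ and $\Sigma$ by $\Sigma+R^2B^\top B$, and call the new objective $V'$. Then $V'\ge V$ on $\Delta_d$, with equality on $\W$. A $\tau$-optimal $\omega$ for the new instance satisfies
\[
\max\{V(\omega),\,S(0)R\|B\omega\|\}\le V'(\omega)\le(1+\tau)V^* .
\]
Hoffman's bound \cite{Hof} for rational systems gives $\operatorname{dist}_\infty(\omega,\W)\le2^{\poly}\|B\omega\|$, and linear programming finds a nearest point. The function $V$ is $2^{\poly}$-Lipschitz on $\Delta_d$, and $2^{-\poly}\le V^*\le2^{\poly}$. For a suitable $R=2^{\poly}$, the nearest point is $2\tau$-optimal, so Step 4 applies.

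\emph{Proof of (iii).}
Replace $k$ by $\min\{k,3\}$, and take $l=1$ and no clauses. Then $K=2$ and $d=O(n^2)$. For each assignment, consider the portfolios that give each of its bits probability at least $2/3$. These $2^n$ closed sets are disjoint. By \eqref{eq:gap}, each meets $\{V\le v_0+Cw^k\}$. On their boundaries in $\W$, some $\sigma_i^2$ equals $2/9$, so $V\ge v_0+cn^2w^k$ there for large $n$.
\end{proof}

We turn to Theorem \ref{thm:reg}. Put $\vartheta=\min\{p-1,1\}$. For an interval $A\subseteq(0,1)$ with endpoints $a<b$, define
\[
m_A=h(1-a)-h(1-b),\quad f_A(z)=\frac1p\int_A|z-Q(u)|^p\dd u,\quad G_A(\kappa)=\max_z\{\kappa m_Az-f_A(z)\}.
\]
The maximizer $z_A(\kappa)$ is the unique solution of $f_A'(z)=\kappa m_A$.

\begin{lemma}\label{lem:block}
There are $C,u_0>0$ depending only on $p$, with $Cu_0^\vartheta\le1/2$, such that every finite sum $G$ of functions $G_A$ is convex, is $C^2$ on $(0,\infty)$, and satisfies
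\begin{equation}\label{eq:holder}
|G''((1+u)\kappa)-G''(\kappa)|\le C|u|^\vartheta G''(\kappa),\qquad\kappa>0,\ |u|\le u_0 .
\end{equation}
\end{lemma}

\begin{proof}
It suffices to treat one interval. Let $z=z_A(\kappa)$, and let $X$ be $Z$ conditioned on $Q(A)$. Put $\sigma^2=\E(z-X)^2$ and $Y=(z-X)/\sigma$. Then
\[
f_A''(z+\sigma e)=(p-1)|A|\sigma^{p-2}\,\E|Y+e|^{p-2},\qquad|f_A'(z)|\le|A|\sigma^{p-1}\,\E|Y|^{p-1}.
\]
A log-concave density with mean $\mu$ and standard deviation $s$ is at most $Cs^{-1}\exp(-c|y-\mu|/s)$, with universal constants \cite[Theorem 2]{KS}. The law of $Y$ is log-concave with $\mu^2+s^2=1$. Hence each moment of $Y$ is uniformly bounded, and so is its density on $[-\frac12,\frac12]$. In particular, $\p(c\le|Y|\le2)\ge1/2$ for a small universal $c$, and $\E|Y|^{p-2}$ is bounded below.

Let $|e|\le1/4$. Use the density bound on $\{|Y|\le\frac12\}$ and the mean value theorem elsewhere. This gives
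\[
\bigl|\E|Y+e|^{p-2}-\E|Y|^{p-2}\bigr|\le C\int_{-1/2}^{1/2}\bigl||y+e|^{p-2}-|y|^{p-2}\bigr|\dd y+C|e|\le C|e|^\vartheta .
\]
Thus $f_A''(z+\sigma e)=f_A''(z)(1+O(|e|^\vartheta))$ and $|f_A'(z)|\le C\sigma f_A''(z)$. For small $u$, the solution of $f_A'(z+\sigma e)=(1+u)f_A'(z)$ therefore has $|e|\le C|u|$. Since $G_A''(\kappa)=m_A^2/f_A''(z_A(\kappa))$, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
For $\kappa>0$, let
\begin{equation}\label{eq:F}
F(\kappa)=\sup_{q\in\mathcal K}\Bigl\{\kappa\rho_h(q)-\frac1p\|q-Q\|_p^p\Bigr\}=\max_{\delta\ge0}\Bigl\{\kappa S(\delta)-\frac{\delta^p}p\Bigr\}.
\end{equation}
By Lemma \ref{lem:source}, the maximizer $\delta(\kappa)$ is unique and positive. Hence $F$ is convex and $C^1$, with $F'(\kappa)=S(\delta(\kappa))$. Also, $F(\kappa)/\kappa\to\infty$ as $\kappa\to\infty$.

\emph{Step 1: blocks only merge.}
Fix a finite grid in $(0,1)$. Let $\widehat F$ be the supremum in \eqref{eq:F} over increasing step functions on this grid. If $q$ has value $x_A$ on the cell $A$, then $\rho_h(q)=\sum_Am_Ax_A$. The maximizer is therefore unique. Let $\mathcal B(\kappa)$ be its partition into maximal intervals of constancy, called blocks.

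In a block with value $z$, we may slightly lower any initial segment or raise any terminal segment. So initial segments $A$ have $z_A\ge z$, and terminal segments have $z_A\le z$. In particular, $\widehat F(\kappa)=\sum_{A\in\mathcal B(\kappa)}G_A(\kappa)$.

We claim that a grid point $u$ is interior to a block if and only if
\begin{equation}\label{eq:pool}
z_A(\kappa)\ge z_{A'}(\kappa)\quad\text{for some grid intervals }A=(a,u],\ A'=(u,b].
\end{equation}
If $u$ is interior, split its block at $u$. If $u$ separates values $x<x'$, then $A$ is a union of terminal segments of blocks with values at most $x$. Additivity of $f_A$ and $m_A$ gives $z_A\le x$. Likewise $z_{A'}\ge x'$, which proves the claim.

Suppose that \eqref{eq:pool} holds, and choose $z$ with $f_A'(z)\le\kappa m_A$ and $f_{A'}'(z)\ge\kappa m_{A'}$. For $\lambda\ge1$, put $z'=Q(u)+\lambda(z-Q(u))$. Since $Q$ is increasing, $z'-Q\le\lambda(z-Q)$ on $A$, and the reverse inequality holds on $A'$. Hence
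\[
f_A'(z')\le\lambda^{p-1}\kappa m_A,\qquad f_{A'}'(z')\ge\lambda^{p-1}\kappa m_{A'} .
\]
So \eqref{eq:pool} holds at $\lambda^{p-1}\kappa$, and $\mathcal B(\kappa)$ becomes coarser as $\kappa$ grows.

The sum of $G_A$ over a partition increases under refinement. For fixed $\kappa$, the function $G=\sum_{A\in\mathcal B(\kappa)}G_A$ thus satisfies $G\le\widehat F$ on $(0,\kappa]$ and $G\ge\widehat F$ on $[\kappa,\infty)$. Moreover, $G'(\kappa)$ is the risk of the maximizer, so it is a subgradient of $\widehat F$ at $\kappa$.

\emph{Step 2: removing the grid.}
Every $q\in\mathcal K$ is an $L^p$-limit of increasing step functions whose risks converge to $\rho_h(q)$. To see this, first truncate $q$ and then round its values. Rounding changes the risk by at most the total variation of $h$ times the rounding error. Thus there are nested grids whose functions $\widehat F_n$ increase to $F$ at all rational points. By convexity, they converge locally uniformly.

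Fix $\kappa$ and let $G_n$ be the corresponding functions from Step 1. Then $G_n(\kappa)\to F(\kappa)$, $G_n'(\kappa)\to F'(\kappa)$ and $G_n(\kappa/2)\le F(\kappa/2)$. By \eqref{eq:holder}, the values of $G_n''$ on any compact subinterval of $(0,\infty)$ are uniformly comparable. Taylor's formula at $\kappa$ then bounds $\limsup_nG_n''(\kappa)$, locally uniformly in $\kappa$. By the Arzel\`a--Ascoli theorem, a subsequence converges locally in $C^2$ to a function $G^\kappa$. It satisfies \eqref{eq:holder}, agrees with $F$ to first order at $\kappa$, and obeys
\begin{equation}\label{eq:sandwich}
G^\kappa\le F\ \text{ on }(0,\kappa],\qquad G^\kappa\ge F\ \text{ on }[\kappa,\infty).
\end{equation}
We have $(G^\kappa)''(\kappa)>0$. Otherwise \eqref{eq:holder} would make $G^\kappa$ affine, although $F$ grows superlinearly.

\emph{Step 3: a two-sided expansion.}
Let $\kappa$ range over a compact interval $J\subset(0,\infty)$, and let $u>0$ be small. By \eqref{eq:sandwich}, $F(\kappa+u)-F(\kappa)-uF'(\kappa)\le Cu^2$. Since $F$ is convex, $F'$ is locally Lipschitz. Wherever $F''(\kappa)$ exists, \eqref{eq:sandwich} forces $F''(\kappa)=(G^\kappa)''(\kappa)>0$. At these points,
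\[
E(\kappa,u):=F(\kappa+u)-F(\kappa)-uF'(\kappa)-\tfrac12u^2F''(\kappa)\le Cu^{2+\vartheta}.
\]
On the other hand, $F''$ is locally bounded, so
\[
\int_JE(\kappa,u)\dd\kappa=\int_0^u(u-t)\int_J[F''(\kappa+t)-F''(\kappa)]\dd\kappa\dd t=O(u^3).
\]
Together these give $\int_J|E(\kappa,u)|\dd\kappa\le Cu^{2+\vartheta}$, for every such $J$.

Write $\nabla$ for the forward difference with step $u$. Then
\[
u^2F''(\kappa)=\nabla^2F(\kappa)-E(\kappa,2u)+2E(\kappa,u),\qquad
\nabla^3F(\kappa)=E(\kappa,3u)-3E(\kappa,2u)+3E(\kappa,u).
\]
Apply $\nabla$ to the first identity and use the second. We obtain $\int_J|F''(\kappa+u)-F''(\kappa)|\dd\kappa\le Cu^\vartheta$. Since $k-2<\vartheta$, Tonelli's theorem shows that $|F''(\kappa+t)-F''(\kappa)|\,|t|^{1-k}$ is integrable near $t=0$ for almost every $\kappa$. For these $\kappa$,
\begin{equation}\label{eq:expansion}
F'(\kappa+u)=F'(\kappa)+uF''(\kappa)+O(|u|^{k-1})\qquad\text{as }u\to0 .
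\end{equation}

\emph{Step 4: returning to $S$.}
The identity $\delta(\kappa)^p=p(\kappa F'(\kappa)-F(\kappa))$ shows that $\delta(\cdot)$ is locally Lipschitz, with $\delta'=\kappa F''/\delta^{p-1}>0$ wherever $F''$ exists. So it is strictly increasing. If $\sigma$ is a supergradient of $S$ at a point $x>0$, then $x=\delta(x^{p-1}/\sigma)$. Hence $\delta(\cdot)$ is onto $(0,\infty)$, the function $S$ is differentiable there, and
\[
S'(\delta(\kappa))=\sigma(\kappa):=\delta(\kappa)^{p-1}/\kappa .
\]
The function $\sigma(\cdot)$ is locally Lipschitz and decreasing. It is not constant, because $S$ is not affine. So $\sigma'<0$ on a set of positive measure.

Choose $\kappa_0$ in this set at which \eqref{eq:expansion} holds, and put $\delta_0=\delta(\kappa_0)$. Both $\delta(\cdot)$ and $\sigma(\cdot)$ have first-order expansions at $\kappa_0$ with error $O(|u|^{k-1})$. Therefore
\[
S'(\delta_0+t)=S'(\delta_0)+t\,\sigma'(\kappa_0)/\delta'(\kappa_0)+O(|t|^{k-1}).
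\]
Integration shows that $\delta_0$ is a curved point of order $k$.
\end{proof}

\subsection{Proofs for Section \ref{sec:example}}

\begin{proof}[Proof of Proposition \ref{prop:realize}]
\emph{Step 1: a solvable family.}
Let $(Uq)(u)=q(u)-u^{-1}\int_0^uq$. We use a classical property of the Ces\`aro operator (see \cite{BHS}): the map $q\mapsto(\int_0^1q,Uq)$ is an isometry of $L^2(0,1)$ onto $\R\times L^2(0,1)$. Indeed, $q^2-(Uq)^2$ is the derivative of $u^{-1}(\int_0^uq)^2$. The inverse sends $(m,y)$ to
\[
q(u)=m+y(u)-\int_u^1y(v)\,\frac{\mathrm dv}v,
\]
which lies in $L^2$ by Hardy's inequality. If $q$ is increasing, then $y\ge0$. If $uy(u)$ is increasing, then so is $q$, because $\mathrm dq=u^{-1}\mathrm d(uy)$.

The function $u\,UQ(u)$ is positive and increasing, and $\nu=(UQ)^2\dd u$ is an atomless probability measure. Given any square-integrable law, choose an increasing $\zeta$ on $(0,1)$ with that law under $\nu$. Define $\psi$ by $\int_0^1\psi=2^{-1/2}$ and $U\psi=\zeta\,UQ$, and put $h(t)=\int_{1-t}^1\psi$. This distortion is admissible: $h(1)>0$, $\psi\in L^2$, and $\psi_{h^*}$ is obtained by averaging $\psi$ over intervals.

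In the coordinates $(m,y)$, the objective in \eqref{eq:F} is
\[
2^{-1/2}\kappa m-\tfrac12m^2+\int_0^1\bigl[\kappa\zeta\,UQ\,y-\tfrac12(y-UQ)^2\bigr].
\]
Over $y\ge0$, it is maximized by $y=(1+\kappa\zeta)_+UQ$. For this $y$, the function $uy(u)$ is increasing, so the corresponding $q$ lies in $\mathcal K$. The function \eqref{eq:F} of $h$ is thus
\begin{equation}\label{eq:family}
F_h(\kappa)=\tfrac14\kappa^2+\tfrac12\E_\nu(1+\kappa\zeta)_+^2-\tfrac12 .
\end{equation}

\emph{Step 2: choosing the law.}
Since $M\ge M(0)=0$, the given $S$ is concave, and $S'$ decreases to $1$. Let $F(\kappa)=\max_{\delta\ge0}\{\kappa S(\delta)-\delta^2/2\}$. At $\kappa=\delta/S'(\delta)$ we have $F'(\kappa)=S(\delta)$, and so
\[
\frac1{F''(\kappa)}=\frac1{S'^2}+\frac M{\delta^2S'^3},\qquad
\mathrm d\Bigl(\frac1{F''}\Bigr)=\frac{\mathrm dM}{\delta^2S'^3}+\frac{3M^2}{\delta^5S'^4}\dd\delta\ge0 .
\]
Thus $F''$ is decreasing, with $F''(0+)=S'(0)^2<\infty$.

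Put $R(\kappa)=F(\kappa)-\kappa^2/2-\kappa/2+1/4$. Then $R(0)=1/4$. As $\kappa\to\infty$, the maximizer satisfies $\delta/\kappa\to1$, so the expansion of $S$ gives $\limsup R\le0$. The choice $\delta=\kappa$ gives $\liminf R\ge0$. Since $R''$ is monotone, $R'$ and $R''$ also tend to zero. Integrating from infinity, as in \cite{Wil}, yields
\[
R(\kappa)=\frac12\int_{(0,\infty)}(x-\kappa)_+^2\,\mu(\mathrm dx),\qquad\mu=-\mathrm dR'',\qquad\int x^2\,\mu(\mathrm dx)=\frac12 .
\]
Let $\zeta$ equal $1$ with probability $1/2$, and $-1/x$ with weight $x^2\mu(\mathrm dx)$. This law is square integrable because $\mu$ is finite. Substitution in \eqref{eq:family} gives $F_h=F$. Both $S$ and $S_h$ are concave with positive supergradients. For $\delta>0$, both therefore equal $\min_{\kappa>0}(F(\kappa)+\delta^2/2)/\kappa$, and by continuity they agree at $0$.
\end{proof}

We will use the following inequality \cite[Lemma 2.3]{BR}. Let $r\ge4$ be even, and let $X$ be a sum of $r$-wise independent variables with values in $[0,1]$. Then
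\begin{equation}\label{eq:BR}
\p(|X-\E X|\ge A)\le8\bigl((r\E X+r^2)/A^2\bigr)^{r/2},\qquad A>0 .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:example}]
\emph{Step 1: the function $S$.}
Let $M_0$ vanish on $[0,1]$, equal $i/(2i+2)$ at $2^i$ for $i\ge0$, and be affine in between. Put
\[
S_0(\delta)=\delta+\tfrac12-\int_\delta^\infty(t-\delta)M_0(t)t^{-3}\dd t .
\]
Then $-\delta^3S_0''=M_0$ and $S_0(0)>0$, and $S_0$ has the expansion required in Proposition \ref{prop:realize}.

Fix a piecewise polynomial $\phi\in C^{\lceil k\rceil}(\R)$ that equals $1$ on $[0,1]$ and vanishes outside $[-1,2]$. For $j\ge2$, cut $[1,2]$ into $2^j$ equal closed intervals, said to have level $j$. For each such $I$ except the first and last, put $\phi_I(x)=\phi(2^j(x-\min I))$ and take an integer $\xi_I\in[0,j]$, to be chosen later. Define
\[
f=\sum_{j\ge2}j^{-3}2^{-jk}\sum_{I\text{ of level }j}\xi_I\phi_I,\qquad
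S(2^ix)=S_0(2^ix)-\frac{c_0f(x)}{2^i(i+2)^2}\quad(1\le x\le2,\ i\ge0),
\]
and let $S=S_0$ on $[0,1]$.

The level-$j$ term of $f$ has norm $O(j^{-2})$ in the H\"older space $C^k$. So $f$ is bounded in $C^k\subseteq C^3$, uniformly in the $\xi_I$, and it vanishes outside $[1,2]$. At $\delta=2^ix$,
\[
-\delta^3S''(\delta)=M_0(2^ix)+c_0(i+2)^{-2}x^3f''(x).
\]
The first term has slope $1/(2(i+1)(i+2))$ in $x$. For a small constant $c_0\in(0,1]$, the sum is thus strictly increasing for $\delta\ge1$, with values in $[0,\frac12]$.

Proposition \ref{prop:realize} now gives $S=S_h$, with $\rho_h(Z)=S_0(0)>0$. Every point of $(1,2)$ is curved of order $k$, so $h$ is not concave. We also have $\delta\le S(\delta)\le\delta+\frac12$ and $|S''(\delta)|\le\delta^{-3}$. All of this holds for every choice of the $\xi_I$.

\emph{Step 2: few intervals are nearly optimal.}
For an instance, define the decreasing function
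\[
\chi(\delta)=\min_{\omega\in\W}\max\{s_\omega,\epsilon\|\omega\|/\delta\}.
\]
It does not depend on $h$. Since $\Lambda$ is increasing and homogeneous, $V^*=\min_{\delta>0}S(\delta)\chi(\delta)$. Put
\[
v_i(I)=\min_{x\in I}S(2^ix)\chi(2^ix),\quad v_i^*=v_i([1,2]),\quad a_{ij}=\frac{c_0\,2^{-jk}}{2^i(i+2)^2j^3},\quad\eta_{ij}=2^{-i-2}a_{ij}.
\]
We claim that the $\xi_I$ can be chosen so that, for every instance and all $i\ge0$ and $j\ge2$,
\begin{equation}\label{eq:few}
\#\{I\text{ of level }j:\ v_i(I)\le(1+\eta_{ij})v_i^*\}\le C(L+i+j)^2 .
\end{equation}

Label the intervals of level $j$ by the elements of the field $\mathbb F_{2^j}$. Split them into two classes by the parity of their position, omitting the first and last. For each level and class, draw independently a uniform polynomial over $\mathbb F_{2^j}$ of degree less than $r_j=\lceil2^{j/2}\rceil$. Let $\xi_I$ be the number of leading zero bits of its value at $I$. Within a class, the $\xi_I$ are $r_j$-wise independent. They satisfy $\p(\xi_I\ge t)=2^{-t}$ for $t=0,\dots,j$. Consequently, for every real $\theta$,
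\begin{equation}\label{eq:tail}
\p(\xi_I\ge\theta-1)\le2\,\p(\xi_I\ge\theta)+2^{-j}.
\end{equation}

Fix an instance, $i$, $j$ and a class, and put $r=2(L+i+j)$. If $r>r_j$, then $2^j\le r^2$ and \eqref{eq:few} is trivial. A class with fewer than $100r$ intervals is also harmless. Otherwise, condition on all the other polynomials.

On an interval $I$ of the class, $\phi_I=1$ and the other bumps of the class vanish. So $S=S^\circ-a_{ij}\xi_I$ on $2^iI$, where $S^\circ$ is fixed by the conditioning. Hence
\[
v_i(I)\le v\iff\xi_I\ge\theta_I(v):=a_{ij}^{-1}\min_{2^iI}\,(S^\circ-v/\chi).
\]
Put $\varrho=a_{ij}\chi(2^{i+1})$, so that $\theta_I(v+\varrho)\ge\theta_I(v)-1$. Let $X(v)$ count the intervals of the class with $v_i(I)\le v$. Then $X(0)=0$, and \eqref{eq:tail} gives $\E X(v+\varrho)\le2\,\E X(v)+1$.

Let $v$ be the least multiple of $\varrho$ with $\E X(v)\ge100r$. Then $\E X(v+\varrho)\le500r$. Apply \eqref{eq:BR} twice with $A=100r$. Except with probability $16\cdot4^{-r}$, we have $X(v)\ge1$ and $X(v+\varrho)\le600r$. In that event $v_i^*\le v$. Also $\eta_{ij}v_i^*\le\eta_{ij}S(2^{i+1})\chi(2^{i+1})\le\varrho$. So the class contributes at most $600r$ intervals to \eqref{eq:few}.

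There are at most $2^L$ instances of length $L$. The total failure probability is at most
\[
\sum_{L\ge1}\sum_{i\ge0}\sum_{j\ge2}32\cdot2^L\,16^{-(L+i+j)}<1 .
\]
This proves the claim. Fix polynomials for which it holds.

\emph{Step 3: evaluating one interval.}
We show that for $I$ of level $j$, the value $v_i(I)$ can be computed to relative error $\eta_{ij}/10$ at cost $2^{j(k/2-1)}(L+i+j)^{O(1)}$.

Truncate $f$ after level $j+C\log j$. On $[2^i,2^{i+1}]$, this changes $S$ by a relative error of at most $\eta_{ij}/100$, and it preserves the properties from Step 1. Only $j^{O(1)}$ of the remaining bumps meet $I$. Horner's rule computes their coefficients from the stored polynomials at total cost $2^{j/2}j^{O(1)}$. This is within budget because $k\ge3$. On $[2^i,2^{i+1}]$, the function $S_0$ is a linear combination of $1,\delta,\log\delta$ and $1/\delta$, whose coefficients can be stored. After this preparation, each evaluation of the truncated function on $2^iI$ has polynomial cost.

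Cut $2^iI$ into pieces $[\delta_1,\delta_2]$ of length $2^i\lambda$. On each piece, replace the truncated function by its chord $a+b\delta$, which has $a,b>0$. The relative error is at most $4^{-i}\lambda^2$. It is below $\eta_{ij}/100$ for some $\lambda\asymp2^{-jk/2}(i+2)^{-1}j^{-3/2}$. This gives $2^{j(k/2-1)}(i+j)^{O(1)}$ pieces.

On one piece, $\min(a+b\delta)\chi(\delta)$ is the minimum of $as+bt$ subject to $\omega\in\W$, $s\ge s_\omega$, $t\ge\epsilon\|\omega\|$ and $\delta_1s\le t\le\delta_2s$. Eliminating $s$ and $t$ leaves the convex program
\[
\min_{\omega\in\W}\ a\max\{s_\omega,\epsilon\|\omega\|/\delta_2\}+b\max\{\epsilon\|\omega\|,\delta_1s_\omega\}.
\]
Solving all these programs gives the required estimate. Since $V(\omega)\le\Lambda(s,t)$, it also gives a portfolio whose value is at most $1+\eta_{ij}$ times the estimate.

\emph{Step 4: branch and bound.}
The function $S$ is affine on $[0,1]$, so one SOCP covers $\delta\le1$. The remaining relevant radii lie in $\poly$ intervals $[2^i,2^{i+1}]$.

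For each $i$, start with the four intervals of level $2$. At level $j$, estimate $v_i(I)$ for all current intervals. Keep those whose estimate is within a factor $1+\eta_{ij}/2$ of the smallest, and halve them. An interval attaining $v_i^*$ is always kept. Every kept interval has $v_i(I)\le(1+\eta_{ij})v_i^*$, so \eqref{eq:few} bounds their number by $\poly$.

Stop at the first level $J\ge2$ with $2^{-Jk}\le\tau$. Then $\eta_{iJ}\le\tau/128$. The portfolio with the smallest final estimate, over all $i$ and the range $\delta\le1$, is therefore $\tau$-optimal. All loop lengths are bounded in advance in terms of $L$ and $\tau$. The computation is thus a circuit of size $2^{J(k/2-1)}\poly=\tau^{-(1/2-1/k)}\poly$. Theorem \ref{thm:lower} gives the matching lower bound under SETH.
\end{proof}

\end{document}
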